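# Off-Policy Evaluation with Approximately Rational Agents via a Choice of Disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation when each agent chooses among $k$ recommended covariate changes, has a private cost vector that may be confounded with her outcomes, and optimizes only up to a known slack $\delta$. We assume bounded outcomes, a logging policy with overlap, and bounded densities for cost differences. No parametric model is imposed.

We let each agent choose what she is told about the decision rule by answering $k+2$ yes/no questions. For small $\delta$, one log of $n$ agents then estimates the value of any policy, chosen afterwards, with error of order $(C\log(1/\delta))^{k+1}(n^{-1/2}+\delta)$. The logging policy's acceptance probabilities are unchanged at the recommended covariates and move by at most $2k\delta$ at the original one.

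For fixed $k$, this rate is minimax optimal up to logarithms. If agents are given no choice, the worst-case error is at least of order $n^{-1/(k+2)}$ in one shot, and $n^{-1/3}$ with adaptive redeployment. We also locate a barrier in $k$. A longer questionnaire attains $\mathrm{poly}(k)(n^{-1/2}+\sqrt\delta)$, and no one-shot design improves the exponent of $\delta$ while remaining polynomial in $k$.

## 1 Introduction

A bank that changes its lending rule also changes what applicants do before they apply. Off-policy evaluation (OPE) must therefore predict behavior under a rule that has never been deployed. Vo et al. (2026) observed that the decision maker (DM) can make this easier through the way it discloses its policy. Personalized recommendations, or local disclosure, let the DM record covariates both before and after adaptation.

Their estimator is consistent under three restrictions:

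- Costs are known up to one log-normal scalar.
- Outcome noise is exogenous.
- Agents best respond exactly.

They name richer costs, confounding, and bounded rationality as directions for further work. Their guiding question is how disclosure should be designed for OPE.

We answer this question with all three restrictions removed. A randomized policy gives the DM something of value to offer, namely advance information about its own coin flips. Agents with different costs prefer different information, so an agent's choice of information reveals something about her costs.

Bounded rationality is the main obstacle. Asking for the whole cost vector gives only second-order incentives, so an agent with slack $\delta$ can misreport by about $\sqrt\delta$. A few yes/no questions give first-order incentives, but reveal only a few bits. We show that well-chosen bits suffice.

Our contributions are as follows. Throughout, outcomes are bounded and cost differences have bounded densities. The upper bounds also need overlap and a known, sufficiently small $\delta$.

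- We show how to pose any linear threshold question about an agent's gains from the recommendations as a choice between two disclosures of the same decision rule (Lemma 2.4).
- With $k+2$ questions we attain error $n^{-1/2}+\delta$, up to logarithms for fixed $k$, under arbitrary confounding (Theorem 3.3). No design, even an adaptive one, improves on $n^{-1/2}+\delta$ (Proposition 4.1).
- We show that the agent's choice is needed. Disclosing only the logging policy's values is inconsistent, and all other one-way disclosure is polynomially slower (Theorem 4.2).
- We prove that $1/2$ is the best exponent of $\delta$ available to one-shot designs with polynomial dependence on $k$ (Theorems 3.3 and 4.3, Corollary 4.4).

The proofs are in the appendices. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Strategic OPE under a Choice of Disclosure

### 2.1 Problem Formulation

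**Agents.** An agent arrives with observed covariates $X$ in an arbitrary measurable space. She can stay at $x_0=X$ or move to one of $k\ge1$ distinct recommendations $x_1,\dots,x_k$, which are known functions of $X$. Option $j$ costs her $c_j\in[0,\infty)$, with $c_0=0$. If she takes option $j$ and receives decision $t\in\{0,1\}$, the outcome is $Y(j,t)\in[0,1]$. Her *type* $\omega$ consists of $X$, the costs, and all potential outcomes. Its law is unknown and is subject to one condition.

**Assumption 2.1 (Margin).** For some $L\ge4$, all $j\ne l$ in $\{0,\dots,k\}$, all $a\in\mathbb R$, and all $t>0$,
$$\Pr(|c_j-c_l-a|\le t\mid X)\le Lt .$$

The cost vector need not have a joint density. The log-normal costs of Vo et al. lie on a ray given $X$, and they satisfy the assumption when the covariate space is finite and the primitive costs are positive and distinct. Costs and outcomes may be dependent in any way.

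**DM's objective.** A policy $\pi$ maps covariates to acceptance probabilities. Write $p_j=\pi(x_j)$ and $J_\pi=\arg\max_j(p_j-c_j)$, which is unique almost surely. The target is
$$V(\pi)=\mathbb E\big[p_{J_\pi}Y(J_\pi,1)+(1-p_{J_\pi})Y(J_\pi,0)\big].$$
Here an agent who stays is accepted with probability $p_0$. Remark 3.5 treats the two-stage value of Vo et al.

**Disclosure designs.** A *quote* is a vector $P\in[0,1]^{k+1}$ of acceptance probabilities. A *menu* is a finite family $(\lambda_m)$ of lotteries over quotes. Each of $n$ independent, identically distributed agents goes through three steps:

1. The DM sees $X$ and presents a possibly random menu. The agent picks a reply $m$.
2. The DM draws $P\sim\lambda_m$ and shows it. The agent picks an option $J$.
3. The DM draws $T\sim\mathrm{Bernoulli}(P_J)$ and observes $Y=Y(J,T)$.

A design is *one-shot* if menus do not depend on other agents' data, and *adaptive* otherwise. It is *one-way* if every menu has a single reply. Designs never know the target $\pi$.

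**Agent's behavior.** Reply $m$ is worth $U_m(c)=\mathbb E_{P\sim\lambda_m}\max_j(P_j-c_j)$.

**Assumption 2.2 ($\delta$-rationality).** The reply maximizes $U_m(c)$ up to $\delta$, and the option maximizes $P_j-c_j$ up to $\delta$.

Within this slack, errors may depend adversarially on the agent's type and on everything she has seen. A $\delta$-rational response to $\pi$ itself has value within $k^2L\delta$ of $V(\pi)$, by (1) below.

**Keeping the logging policy.** The DM has a logging policy $\pi_0$.

**Assumption 2.3 (Overlap).** $\kappa\le\pi_0\le1-\kappa$ for some $\kappa\in(0,1/2]$.

A design is *$\epsilon$-faithful* if, for every menu and reply,
$$\mathbb E P_j=\pi_0(x_j)\quad(j\ge1),\qquad 0\le\mathbb EP_0-\pi_0(x_0)\le\epsilon .$$
By Bayes' rule, the DM can implement such a design by drawing its decisions first, with these marginal probabilities, and then sending $P$ as a calibrated signal about them. An agent who ignores the signal faces $\pi_0$, apart from the $\epsilon$. By Jensen's inequality, every reply is worth at least as much to her as being told $\pi_0$.

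### 2.2 Policy Value Decomposition

Let $H_j=\mathbf 1\{J_\pi=j\}$ and
$$\bar y_j=p_j\mathbf 1\{c_j<1\}\,Y(j,1)+\frac{2\,Y(j,0)}{1-p_j}\int_{p_j}^1\mathbf 1\{R>c_j\}(1-R)\,dR\ \in[0,1].$$
The second term is zero if $p_j=1$. Since $H_j=1$ implies $c_j\le p_j$,
$$V(\pi)=\sum_{j=0}^k\mathbb E[H_j\bar y_j].$$
We estimate $H_j$ from the agent's reply and $\bar y_j$ from the same agent's outcome. This is why confounding does no harm.

Let $d$ be the minimum of $1$ and all gaps $|(p_j-c_j)-(p_l-c_l)|$ with $j\ne l$. A union bound and an integration give
$$\Pr(d\le t)\le k^2Lt,\qquad \mathbb E\min\{1,\delta/d\}\le\delta+k^2L\delta\log(1/\delta).\tag{1}$$

### 2.3 Asking Questions through Disclosure

Let $s_j=(1-c_j)_+$ be the gain from sure acceptance at option $j$, so that $s_0=1$. Put $s=(s_1,\dots,s_k)$ and $\sigma=\max_{l\ge1}s_l$. Let $\bar P=(\frac23,\frac13,\dots,\frac13)$, and let $e_0,\dots,e_k$ be the unit vectors.

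**Lemma 2.4 (Questions).**

*(i) Screening question "is $s_l>\beta$?", for $\beta\in(0,1]$. There are lotteries "yes" and "no", with means $\bar P$ and $\bar P+\frac\beta3e_0$, whose utilities differ by $(s_l-\beta)/3$.*

*(ii) Linear question "is $\xi\cdot s>\tau$?", for $\|\xi\|_1\le1$ and $\tau\in\mathbb R$. There are lotteries "yes" and "no", both with mean $\bar P$, such that the correct answer is better by at least $\frac19\min\{\sigma,|\xi\cdot s-\tau|\}$.*

Assume $0<\delta\le\kappa/(18k)$ and set $\beta=18k\delta/\kappa$. A *questionnaire* consists of the $k$ screening questions and $q$ linear questions, all shown at once. After the reply, the DM draws one of four branches.

- With probability $\kappa/3$, it picks a screening question uniformly and runs the lottery that the agent chose for it.
- With probability $\kappa/3$, it does the same for a linear question.
- With probability $\kappa/3$, it runs a *probe* and quotes $Re_I$. Here $I$ is uniform on $\{0,\dots,k\}$. Independently, $R$ equals $1$ with probability $\frac12$ and is otherwise uniform on $[0,1]$.
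- With probability $1-\kappa$, it uses the fixed quote with coordinates $(\pi_0(x_j)-\kappa\mu_j)/(1-\kappa)$. Here $\mu$ is the mean quote of the first three branches, leaving out the term $\frac\beta3e_0$.

Let $\mathcal A$ be the set of indices whose screening question is answered "yes", and put $\rho=27q\delta/\kappa$. Call an agent *regular* if none of $c_1,\dots,c_k$ lies in $[1-2\beta-\rho,\,1+\delta]$.

**Lemma 2.5 (Reliable answers).** *Under Assumptions 2.1–2.3, this design is $2k\delta$-faithful, and $\Pr(\text{irregular})\le kL(\beta+\rho+\delta)$. A regular agent reports $\mathcal A=\{l\ge1:c_l<1\}$. If this set is nonempty, she correctly answers every linear question with $|\xi\cdot s-\tau|>\rho$.*

## 3 A Model-Free Estimator

Define the probe weights
$$W_j=\frac{6(k+1)}{\kappa}\,\mathbf 1\{\text{probe},\,I=J=j\}\Big(p_j\mathbf 1\{R=1\}+\frac{2\cdot\mathbf 1\{p_j\le R<1,\ T=0\}}{1-p_j}\Big).$$
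The second term is again zero if $p_j=1$. Let $\hat H_j$ be any statistics computed from $\pi$, $X$, the questionnaire, and the reply. Our estimator $\hat V(\pi)$ is the sample average of
$$\psi=\sum_{j=0}^k\hat H_jW_jY .$$

**Lemma 3.1 (Reduction).** *If $\sum_j\mathbb E[|\hat H_j|\mid\omega]\le\Gamma$ almost surely, then*
$$|\mathbb E\psi-V(\pi)|\le\sum_j\mathbb E\Big[\mathbf 1_{\rm regular}\big|\mathbb E[\hat H_j\mid\omega]-H_j\big|\Big]+(\Gamma+1)\big(4\delta+\Pr(\text{irregular})\big),$$
$$\mathbb E\psi^2\le\frac{18(k+1)}\kappa\sum_j\mathbb E\hat H_j^2 .$$

The event $J_\pi=j$ is an orthant in the utility differences, and its position is unknown when the data are collected. Two linear questions reveal only whether the agent lies in a slab. The next lemma writes an orthant approximately as a signed mixture of slabs with small total weight.

Define a complex measure $\nu$ on $\mathbb R$ and two functions by
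$$\nu(dw)=\tfrac12\mathrm{Dirac}_0(dw)+\mathbf 1\{\delta\le|w|\le1/\delta\}\frac{dw}{2\pi iw},$$
$$\varphi(v)=(1-iv)^{-2},\qquad g(u)=\int_{u-1}^{u+1}\varphi(v)\,dv .$$
The total variation of $\nu$ is $\Lambda=\frac12+\frac2\pi\log\frac1\delta$.

**Lemma 3.2 (Orthants from slabs).** *If $1\le|S|\le k$ and $z\in\mathbb R^S$ satisfies $0<d\le|z_l|\le2$ for all $l$, then*
$$\Big|\int g(\theta\cdot z)\,\nu^{\otimes S}(d\theta)-\mathbf 1\{z_l>0\ \forall l\in S\}\Big|\le18k2^k\,\delta/d .$$

**The slab design ($q=2$).** The DM draws three things:

- a pivot $K$, uniform on $\{0,\dots,k\}$;
- weights $(\theta_l)_{l\ne K}$, independently from $|\nu|/\Lambda$;
- a center $Z$, uniform on $[-N,N]$, where $N=1+\|\theta\|_1$.

With $G=\sum_{l\ne K}\theta_l(s_K-s_l)$, it asks "is $G>Z-1$?" and "is $G>Z+1$?". Dividing by $2N$ puts both questions in the form of Lemma 2.4(ii). Let $B$ indicate that the answers are "yes" and "no", in this order.

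If $\mathcal A=\emptyset$, set $\hat H_0=1$. If $j\notin\mathcal A\cup\{0\}$, set $\hat H_j=0$. In the remaining cases let $S=(\mathcal A\cup\{0\})\setminus\{j\}$ and set
$$\hat H_j=(k+1)\mathbf 1\{K=j\}\,B\cdot2N\,\mathrm{Re}\Big[\gamma_S(\theta)\,\varphi\Big(Z+\sum_{l\ne j}\theta_l(p_j-p_l)\Big)\Big].$$
Here $\gamma_S$ is the density, with respect to the law of $\theta$, of the measure that equals $\nu^{\otimes S}$ on the coordinates in $S$ and puts the other coordinates at zero. It satisfies $|\gamma_S|\le(2\Lambda)^k$.

Thin slabs need large importance weights, but they contain few agents. These two effects cancel up to logarithms.

**The grid design.** Let $M=\lceil\delta^{-1/2}\rceil$, and ask "is $s_l>i/M$?" for all $1\le l\le k$ and $1\le i\le M$. Let $\hat s_l$ be the fraction of "yes" answers about $s_l$, with $\hat s_0=1$. Let $\hat H_j$ indicate that $j$ is the first maximizer of $p_l+\hat s_l$ over $l\in\mathcal A\cup\{0\}$.

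**Theorem 3.3 (Main upper bound).** *Suppose Assumptions 2.1–2.3 hold with $0<\delta\le\kappa/(18k)$. Both designs are one-shot and $2k\delta$-faithful, and the following bounds hold for every policy $\pi$.*

*(a) The slab design, which asks $k+2$ questions, satisfies*
$$\big(\mathbb E(\hat V(\pi)-V(\pi))^2\big)^{1/2}\le\frac L{\kappa^2}\Big(C\log\frac1\delta\Big)^{k+1}\Big(\frac1{\sqrt n}+\delta\Big).$$

*(b) The grid design satisfies*
$$\big(\mathbb E(\hat V(\pi)-V(\pi))^2\big)^{1/2}\le C\Big(\sqrt{\frac k{\kappa n}}+\frac{k^3L}\kappa\sqrt\delta\Big).$$

The parameter $\delta$ need only be an upper bound on the true slack. For large $n$, replacing it by $\max\{\delta,1/n\}$ makes the logarithm in (a) at most $\log n$. For exact best responders, (b) gives the rate $n^{-1/2}$ with no logarithm.

**Corollary 3.4 (Many policies at once).** *In the setting of Theorem 3.3, let a policy class have an $\varepsilon$-net of size $\mathcal N$ in the supremum norm. There are estimates from the same log such that, with probability at least $1-\eta$, every policy in the class has error at most $3k^2L\varepsilon$ plus a constant times the bound of Theorem 3.3, with $n$ replaced by $n/\log(2\mathcal N/\eta)$.*

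On a finite covariate space this covers the class of all policies.

**Remark 3.5.** Vo et al. first accept the agent with probability $p_0$, and a rejected agent who stays remains rejected. Their value is
$$\mathbb E\Big[p_0Y(0,1)+(1-p_0)H_0Y(0,0)+(1-p_0)\sum_{j\ge1}H_j\bar y_j\Big].$$
It can be estimated from our log at the same rates. Multiply the terms of $\psi$ with $j\ge1$ by $1-p_0$, and replace $\hat H_0$ by $1$ in the $R=1$ part of $\hat H_0W_0$. The proofs are unchanged.

## 4 Limits of Disclosure Design

The *risk* of a design is
$$\inf_{\hat V}\ \sup\ \mathbb E|\hat V(\pi)-V(\pi)|,$$
where the supremum is over all targets and all populations satisfying Assumptions 2.1 and 2.2. In this section, designs need not be faithful and menus may have any finite size.

**Proposition 4.1.** *For $0\le\delta\le\frac12$, every design, adaptive or not, has risk at least $C^{-1}(n^{-1/2}+\delta)$.*

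Hence the slab design is optimal up to logarithms for fixed $k,\kappa,L$. Without the agent's choice, this rate is out of reach.

**Theorem 4.2 (One-way disclosure).** *Even when $\delta=0$, a one-way design has risk at least:*

*(i) $C^{-1}2^{-k}$ for every $n$, if it always quotes the values of $\pi_0$, possibly withholding some recommendations;*

*(ii) $C^{-1}2^{-k}n^{-1/(k+2)}$, if it is one-shot;*

*(iii) $C^{-1}n^{-1/3}$, even if it is adaptive.*

Part (a) of Theorem 3.3 is exponential in $k$, while part (b) loses a square root in $\delta$. One of these losses is necessary.

**Theorem 4.3 (The square-root barrier).** *Let $0<\delta\le1/(8k)$, $1\le r\le k$, and $n\le\binom kr$. Every one-shot design has risk at least*
$$\frac{\sqrt\delta}{C\,2^rk^2}.$$

**Corollary 4.4.** *There is no constant $A\ge1$ such that one-shot designs attain risk at most*
$$A\big(k\log(n/\delta)\big)^A\big(n^{-1/A}+\delta^{1/2+1/A}\big)$$
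*for all $k$, all $n$, and all $0<\delta\le1/(36k)$. Moreover, for infinitely many $k$ there are $n$ and $\delta$ at which every one-shot design has risk at least $2^{k/256}(n^{-1/2}+\delta)/(Ck^2)$.*

## 5 Related Work

**Learning strategic responses.** The setting and the design question come from Vo et al. (2026). Bracale et al. (2025) use the same additive random costs and estimate the response map nonparametrically from many deployments. They assume that the outcome law given the action does not depend on the policy. Munro (2025) uses sequential experiments, Rosenfeld and Rosenfeld (2024) optimize against a set of possible costs, and Björkegren et al. (2020) estimate a parametric cost model experimentally.

**Learning from coarse feedback.** Kleinberg and Leighton (2003) established the cube-root barrier for posted prices, and Theorem 4.2(iii) uses their hidden-interval argument. Castiglioni et al. (2026) learn a multivariate distribution function with bounded density from $\varepsilon^{-3}$ adaptive orthant queries, up to logarithms in fixed dimension. Our different queries reach the exponent $2$ without adaptivity or a joint density, and they are incentivized and tolerate adversarial errors near their boundaries. Lau and Scarlett (2026) study non-adaptive interval queries for mean estimation.

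**Elicitation and information design.** Rewarding a randomly selected answer is classical (Becker et al., 1964; Azrieli et al., 2018). The closest conceptual predecessor is the selective trial of Chassang et al. (2012), which elicits a private type in order to learn treatment effects conditional on it. Calibrated signals come from Kamenica and Gentzkow (2011), menus of signals from Kolotilin et al. (2017), and persuasion in recourse from Harris et al. (2022). Harrison (1989) stressed the weakness of second-order incentives, and Echenique and Prasad (2019) study incentive-compatible learning of an individual's type.

**Techniques.** Lemma 3.2 is a ridge-function representation in the spirit of Barron (1993). Recovering a distribution from random halfspaces underlies Gautier and Kitamura (2013), and polylogarithmic norms of orthants appear in Matoušek et al. (2020). The last step of Theorem 4.3 is a chi-square contraction argument of the kind developed by Acharya et al. (2020). The new step there is to derive the information constraint from approximate rationality, for an arbitrary menu.

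## 6 Conclusion and Discussion

For a fixed number of recommendations, a short questionnaire removes the need for a cost model, exogenous noise, and exact best responses, at only a logarithmic price. The resulting log evaluates any policy at nearly the rate of a trial of that policy.

The results have limits. The log must be collected under the design, and Theorem 4.2(i) shows that ordinary logs cannot suffice in this generality. The DM must commit to its quotes, and agents must understand the lotteries well enough to be $\delta$-rational. Faithfulness preserves the decision rule, but better-informed agents act differently, so the DM's payoff during logging can change. The constants are large, and we report no experiments. The optimal power of the logarithm remains open, as does the question of whether adaptive designs escape Theorem 4.3.

## A Incentives in the Questionnaire

### A.1 Proof of Lemma 2.4

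For a quote $P$, let $u(P)=\max_j(P_j-c_j)-P_0$. For $l\ge1$ and $a\in[0,1]$,
$$u(0)=0,\qquad u(e_l)=s_l,\qquad u(a,1,\dots,1)=(\sigma-a)_+ .$$
Let $\mathrm{Bal}(P)$ be the uniform lottery over the three quotes
$$P,\qquad(1,1-P_1,\dots,1-P_k),\qquad(1-P_0,0,\dots,0).$$
Its mean is $\bar P$. The three utilities are $u(P)+P_0$, $1$, and $1-P_0$, so the lottery is worth $(2+u(P))/3$.

(i) Take $\mathrm{Bal}(e_l)$ for "yes". For "no", take $\mathrm{Bal}(0)$ with the quote $0$ replaced by $\beta e_0$. These lotteries are worth $(2+s_l)/3$ and $(2+\beta)/3$.

(ii) Put
$$D=\xi\cdot s-\mathrm{sign}(\tau)\min\{2\sigma,|\tau|\}.$$
With $a=\min\{|\tau|/2,1\}$, we have
$$\min\{2\sigma,|\tau|\}=2u(0,1,\dots,1)-2u(a,1,\dots,1).$$
Hence $D=D^+-D^-$, where each $D^\pm$ is a nonnegative combination of values $u(P)$ with total weight at most $3$.

For each sign, mix the corresponding lotteries $\mathrm{Bal}(P)$ with probabilities equal to one third of their weights, and put the remaining probability on $\mathrm{Bal}(0)$. The two mixtures have mean $\bar P$ and are worth $\frac23+D^\pm/9$. Assign them to "yes" and "no".

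If $|\tau|\le2\sigma$, then $D=\xi\cdot s-\tau$. Otherwise $|\xi\cdot s|\le\sigma<|\tau|/2$. In that case both $\xi\cdot s-\tau$ and $D$ have the sign of $-\tau$, and $|D|\ge\sigma$, unless $\sigma=0$, when there is nothing to prove. ∎

### A.2 Proof of Lemma 2.5

Overlap ensures that the fixed quote lies in $[0,1]^{k+1}$. The mean quote therefore equals $(\pi_0(x_j))_j$ plus at most $\frac\kappa3\cdot\frac\beta3=2k\delta$ in coordinate $0$. The bound on irregular agents follows from Assumption 2.1 applied to each $c_l-c_0$.

The utility $U_m$ is additive across questions, so no single answer loses more than $\delta$.

A regular agent has either $s_l=0$ or $s_l>2\beta+\rho$. A wrong screening answer would lose at least $\kappa\beta/(9k)=2\delta$, so her screening answers are correct.

If $\mathcal A\ne\emptyset$, then $\sigma>\rho$. A wrong answer to a linear question with $|\xi\cdot s-\tau|>\rho$ would then lose more than $\kappa\rho/(27q)=\delta$. ∎

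## B Analysis of the Estimator

### B.1 Proof of Lemma 3.1

Let $\mathcal F$ be generated by the type, the questionnaire, and the reply. Given $\mathcal F$, a probe with $I=j$ and $R=1$ has probability $\kappa/(6(k+1))$. The same number is the density of $R\in[0,1)$ on probes with $I=j$. Since $\int_{p_j}^1(1-R)\,dR=(1-p_j)^2/2$, every agent satisfies
$$0\le\mathbb E[W_jY\mid\mathcal F]\le1,\qquad\mathbb E[W_j^2\mid\mathcal F]\le\frac{6(k+1)}\kappa(p_j^2+2).$$
At most one $W_j$ is nonzero, which gives the bound on $\mathbb E\psi^2$.

Facing the quote $Re_j$, a $\delta$-rational agent takes option $j$ if $R>c_j+\delta$, and does not take it if $R<c_j-\delta$. For a regular agent, $R=1$ is never ambiguous. The ambiguous values of $R$ form an interval of length at most $2\delta$, and $2(1-R)/(1-p_j)\le2$ for $R\ge p_j$. Thus, for regular agents,
$$\big|\mathbb E[W_jY\mid\mathcal F]-\bar y_j\big|\le4\delta .$$
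Replacing $W_jY$ by $\bar y_j$ for these agents costs at most $4\delta\Gamma$. Since $\bar y_j\in[0,1]$ depends only on the type, the remaining error for regular agents is at most the first sum in the lemma.

Irregular agents contribute at most $\Gamma\Pr(\text{irregular})$ to $|\mathbb E\psi|$ and at most $\Pr(\text{irregular})$ to $V(\pi)$. ∎

### B.2 Proof of Lemma 3.2

Since $\varphi(v)=\int_0^\infty te^{-t}e^{itv}\,dt$, we have
$$g(u)=\int_0^\infty 2e^{-t}\sin t\;e^{itu}\,dt,\qquad\int_0^\infty2e^{-t}\sin t\,dt=1 .$$
By Fubini's theorem,
$$\int g(\theta\cdot z)\,\nu^{\otimes S}(d\theta)=\int_0^\infty2e^{-t}\sin t\prod_{l\in S}\hat\nu(tz_l)\,dt,$$
where
$$\hat\nu(y)=\int e^{iwy}\,\nu(dw)=\frac12+\frac1\pi\int_\delta^{1/\delta}\frac{\sin wy}w\,dw .$$

The sine integral satisfies
$$\int_0^\infty\frac{\sin w}w\,dw=\frac\pi2,\qquad 0\le\int_0^x\frac{\sin w}w\,dw\le\min\{x,2\},\qquad\Big|\int_x^\infty\frac{\sin w}w\,dw\Big|\le\frac2x .$$
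It follows that $|\hat\nu|\le2$ and $|\hat\nu(y)-\mathbf 1\{y>0\}|\le\delta(|y|+1/|y|)$.

Telescope the product and use $|\sin t|\le t$. The error is at most
$$2^k\delta\sum_{l\in S}\int_0^\infty2te^{-t}\Big(t|z_l|+\frac1{t|z_l|}\Big)dt=2^k\delta\sum_{l\in S}\Big(4|z_l|+\frac2{|z_l|}\Big)\le18k2^k\frac\delta d .\qquad∎$$

### B.3 Proof of Theorem 3.3(a)

Write $\ell=\log(1/\delta)$, so that $1\le\Lambda\le\ell$. Powers of $k$ are absorbed into $C^k$. Here $\rho=54\delta/\kappa$, $N\le1+k/\delta$, and $\Pr(\text{irregular})\le Ck^2L\delta/\kappa$.

**Step 1: Bounds for all agents.** We have $|\varphi(v)|=1/(1+v^2)$, and $Z$ has density $1/(2N)$. Bound $B$ by $1$ and $|\gamma_S|$ by $(2\Lambda)^k$. Whatever the agent answers,
$$\mathbb E[|\hat H_j|\mid\omega]\le(C\ell)^k,\qquad\mathbb E[\hat H_j^2\mid\omega]\le(C\ell)^{2k}/\delta.\tag{2}$$

**Step 2: Regular agents, with $\theta$ fixed.** Fix a regular type with $d>0$. By Lemma 2.5, $\mathcal A$ is determined by the type. Options outside $\mathcal A\cup\{0\}$ are worse than staying. Hence $\hat H_j=H_j$ if $\mathcal A=\emptyset$ or $j\notin\mathcal A\cup\{0\}$.

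In the remaining cases, define for $l\in S$
$$z_l=(p_j+s_j)-(p_l+s_l)=(p_j-c_j)-(p_l-c_l).$$
Then $d\le|z_l|\le2$ and $H_j=\mathbf 1\{z_l>0\ \forall l\in S\}$.

Condition on $K=j$ and on a $\theta$ that vanishes outside $S$. Put $v=Z+\sum_l\theta_l(p_j-p_l)$, so that $G-Z=\theta\cdot z-v$. By Lemma 2.5,
$$B=\mathbf 1\{|\theta\cdot z-v|\le1\}\quad\text{unless}\quad\big||\theta\cdot z-v|-1\big|\le2N\rho .$$
The exceptional set of values of $v$ has length at most $8N\rho$. Also $1+2N\rho\le b:=217k/\kappa$. Define
$$F(u)=\sup_{|t|\le b}|\varphi(u+t)|,\qquad\text{so that }F\le1\text{ and }\int F=\pi+2b .$$
Because $|G|\le N-1$, the whole interval $[G-1,G+1]$ lies in the range of $Z$. Averaging over $Z$ and over the agent's errors gives
$$\big|\mathbb E[2N\varphi(v)B]-g(\theta\cdot z)\big|\le8\rho NF(\theta\cdot z),\tag{3}$$
$$\mathbb E|2N\varphi(v)B|^2\le2\pi NF(\theta\cdot z).\tag{4}$$

**Step 3: Averaging over $\theta$.** The key fact is $|w|\,|\nu|(dw)\le dw/(2\pi)$. Expand $N=1+\sum_l|\theta_l|$. In the $l$-th term, integrate over $\theta_l$ first. This gives
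$$\int NF(\theta\cdot z)\,|\nu|^{\otimes S}(d\theta)\le\Lambda^{|S|}+\sum_{l\in S}\Lambda^{|S|-1}\frac{\pi+2b}{2\pi|z_l|}\le\frac{(C\ell)^k}{\kappa d}.\tag{5}$$

Weighting by $\gamma_S$ turns the law of $\theta$ into $\nu^{\otimes S}$, and weighting by $|\gamma_S|$ turns it into $|\nu|^{\otimes S}$. Combine (3), (5), and Lemma 3.2, and use (2) when $d<\delta$:
$$\big|\mathbb E[\hat H_j\mid\omega]-H_j\big|\le\kappa^{-2}(C\ell)^k\min\{1,\delta/d\}.$$
Likewise, (2), (4), (5), and $|\gamma_S|\le(2\Lambda)^k$ give
$$\mathbb E[\hat H_j^2\mid\omega]\le\kappa^{-1}(C\ell)^{2k}\delta^{-1}\min\{1,\delta/d\}.$$

**Step 4: Averaging over types.** Apply (1) to regular agents and (2) to irregular ones. Lemma 3.1 yields
$$|\mathbb E\psi-V(\pi)|\le L\kappa^{-2}(C\ell)^{k+1}\delta,\qquad\mathbb E\psi^2\le L\kappa^{-2}(C\ell)^{2k+1}.$$
Since $\hat V(\pi)$ averages $n$ independent copies of $\psi$, the claim follows. ∎

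### B.4 Proof of Theorem 3.3(b)

Here $q=kM$, so $\rho\le54k\sqrt\delta/\kappa$. A regular agent with $\mathcal A\ne\emptyset$ satisfies $|\hat s_l-s_l|\le\rho+1/M$ for every $l$. Hence every regular agent with $d>2(\rho+1/M)$ has $\hat H_j=H_j$ for all $j$.

By (1) and Lemma 2.5, the other agents have probability at most $Ck^3L\sqrt\delta/\kappa$. Moreover, $\sum_j|\hat H_j|=\sum_j\hat H_j^2=1$. Lemma 3.1 gives the claim. ∎

### B.5 Proof of Corollary 3.4

For variables of variance $v$, the median-of-means estimator has error at most $C\sqrt{v\log(2/\eta)/n}$ with probability at least $1-\eta$, provided $n\ge C\log(2/\eta)$ (Lugosi and Mendelson, 2019). Apply it to $\psi$ at each point of the net, clip to $[0,1]$, and take a union bound. For smaller $n$ the claimed bound is trivial.

If $\|\pi-\pi'\|_\infty\le\varepsilon$, the two best responses agree unless $d\le2\varepsilon$. By (1), $|V(\pi)-V(\pi')|\le(1+2k^2L)\varepsilon$. So each policy can use the estimate of its nearest net point. ∎

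## C Proofs of the Lower Bounds

In every construction $X$ is constant. Every difference $c_j-c_l$ has density at most $2$, so Assumption 2.1 holds with $L=4$. A *background* agent has independent costs uniform on $[2,3]$. She best responds exactly, and so always stays.

We use Le Cam's two-point bound with Pinsker's inequality. If two populations give data laws at Kullback–Leibler (KL) divergence at most $\frac12$, and their values at some target differ by $\Delta$, then the risk is at least $\Delta/8$. We also use $\mathrm{KL}\le\chi^2$.

### C.1 Proof of Proposition 4.1

For the first term, use background agents. Let all of an agent's potential outcomes equal one Bernoulli variable, independent of her costs, with mean $\frac12$ or $\frac12+\frac1{4\sqrt n}$. The total divergence is at most $\frac14$.

For the second term, let $Y(j,t)=\mathbf 1\{j=0\}$, and let $c_2,\dots,c_k$ be independent and uniform on $[2,3]$. In one population, $c_1$ is uniform on $[0,1]$ and agents best respond. In the other, $c_1$ is larger by $\delta$, but agents act as if it were not.

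The shift lowers every utility by an amount in $[0,\delta]$, so this behavior is $\delta$-rational. The two data laws coincide, and the values at $p=\frac12e_1$ differ by $\delta$. ∎

### C.2 Proof of Theorem 4.2

Let $k'=k$ in (i) and (ii), and $k'=1$ in (iii). Divide $[0,1]^{k'}$ into cubes of side $h$, where $1/h$ is an integer. For one such cube $Q$, let $\chi(c)$ be zero outside $Q$. Inside $Q$, let it be the product over $l\le k'$ of the signs of $c_l$ minus the $l$-th coordinate of the center.

**Populations.** In (i) and (ii), the costs are uniform on $Q$ with probability $h/2$. In (iii), with probability $\frac12$, $c_1$ is uniform on $[0,1]$ and the other costs are independent and uniform on $[2,3]$. All remaining agents are background agents. In both cases $Q$ has mass $h/2$, and all agents best respond exactly.

Set $Y(j,t)=0$ for $j\ge1$, and $Y(0,0)=Y(0,1)=Y_0$. Given the costs, $Y_0$ is Bernoulli with mean $\frac12$ under the null and $(1+\chi(c))/2$ under the alternative.

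**Indistinguishability.** Given a quote $P$, the two laws of $(J,Y)$ differ only by a transfer of mass
$$D(P)=\tfrac12\,\mathbb E\big[\chi(c)\,\mathbf 1\{c_l>P_l-P_0\ \forall l\ge1\}\big]$$
from $(0,0)$ to $(0,1)$. This expectation factorizes over coordinates. It vanishes unless $(P_l-P_0)_{l\le k'}$ lies in the interior of $Q$, an event we call a *hit*.

We have $|D(P)|\le h/4$, and background agents give both cells probability at least $\frac14$ under both laws. So each hit contributes at most $h^2/2$ to the KL divergence. The target with $p_0=0$ and $(p_l)_{l\le k'}$ at the center of $Q$ has values that differ by $h2^{-k'-2}$.

**Choice of the cube.** In (i), withholding an option has the same effect as quoting zero for it, and such a quote is never a hit. Only one quote remains. With $h=\frac12$, some cube is never hit.

In (ii), the law of the quotes does not depend on the population. In (iii), the null does not depend on $Q$. In either case, some cube has at most $nh^{k'}$ expected hits under the null. By the chain rule, the KL divergence from the null to the alternative is at most $nh^{k'+2}/2$. Take $1/h=\lceil n^{1/(k'+2)}\rceil$. ∎

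### C.3 Proof of Theorem 4.3

Put $b=\sqrt{2\delta/k}$ and $h=bk^{-3/2}=\sqrt{2\delta}/k^2$. Both are at most $1/(2k)$. Let $v_b$ be the volume of a Euclidean ball of radius $b$ in $\mathbb R^k$.

**Step 1: A $\delta$-rational way to hide one's costs.** Fix a menu, and regard each $U_m$ as a function of $c\in\mathbb R^k$. The function $U=\max_mU_m$ is convex, with subgradients in $[-1,0]^k$. Choose $\zeta(c)\in\partial U(c)$ measurably, and let
$$\Phi(y)=\arg\min_x\Big\{U(x)+\frac k2\|x-y\|^2\Big\}$$
be the proximal map. It is $1$-Lipschitz, and $\Phi(c+\zeta(c)/k)=c$.

Given $y$, put $x=\Phi(y)$ and $\zeta'=k(y-x)\in\partial U(x)$. The subdifferential of a finite maximum of convex functions is the convex hull of the active subdifferentials. So there is a probability vector $\alpha_y$ on replies, which can be chosen measurably in $y$, such that
$$\sum_m\alpha_y(m)U_m(c)\ge U(x)+\zeta'\cdot(c-x)\quad\text{for all }c .$$

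An agent with costs $c$ draws $y$ uniformly from the ball of radius $b$ around $c+\zeta(c)/k$. Since $U(c)\le U(x)+\zeta(c)\cdot(c-x)$, her expected loss under $\alpha_y$ is at most
$$(\zeta(c)-\zeta')\cdot(c-x)\le\frac k4\Big\|c-x+\frac{\zeta(c)-\zeta'}k\Big\|^2=\frac k4\Big\|c+\frac{\zeta(c)}k-y\Big\|^2\le\frac\delta2 .$$
By Markov's inequality, the $\delta$-optimal replies have $\alpha_y$-probability at least $\frac12$. The agent draws her reply from $\alpha_y$ conditioned on being $\delta$-optimal, and later chooses her option exactly optimally. This behavior is $\delta$-rational, and it gives reply $m$ probability at most $2\alpha_y(m)$.

**Step 2: A typical small cube leaks little.** For $a\in[0,\frac12]^k$, let $Q_a=a+[0,h]^k$. If $c\in Q_a$, then $y$ lies in the box
$$\Omega=\big[-\tfrac1k-b,\ \tfrac12+h+b\big]^k,$$
whose volume is at most $2^{-k}(1+5/k)^k\le2^{-k}e^5$. Also $\|\Phi(y)-c\|\le b$ and $\|c-a\|\le b/k$. Thus $y$ lies in
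$$F_a=\{y\in\Omega:\|\Phi(y)-a\|\le b(1+1/k)\}.$$
For uniform $a$, Fubini's theorem gives
$$\mathbb E_a\mathrm{vol}(F_a)\le\mathrm{vol}(\Omega)\,2^k(1+1/k)^kv_b\le e^6v_b .$$

Consider the extended observation $o=(y,m,P,J)$. Let $\mu_a$ be the measure $v_b^{-1}\mathbf 1_{F_a}(y)\,dy\,\alpha_y(m)\,\lambda_m(dP)$ times counting measure on $J$. For every $c\in Q_a$, the law of $o$ has a density $f(o\mid c)\le2$ with respect to $\mu_a$. The total mass $|\mu_a|$ satisfies
$$\mathbb E_a|\mu_a|\le e^6(k+1).\tag{6}$$

**Step 3: Many hidden alternatives.** Let $\eta=1/(4e^6)$ and $Y(j,t)=\mathbf 1\{j=0\}$. Under the null, with probability $\eta h$ the costs are uniform on $Q_a$ and the agent behaves as in Step 1. Otherwise she is a background agent.

For $S\subseteq\{1,\dots,k\}$ with $|S|=r$, the alternative multiplies the density on $Q_a$ by $1+\chi_S$, where
$$\chi_S(c)=\prod_{l\in S}\mathrm{sign}(c_l-a_l-h/2).$$
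Take the target with $p_l=a_l+h/2$ for $l\in S$, and $p_l=0$ for all other $l$, including $l=0$. Its values under the null and the alternative differ by $\eta h2^{-r}$.

Reveal to the statistician whether each agent lies in $Q_a$ and, if she does, her extended observation $o$. This can only increase the divergence. The pair $(T,Y)$ adds nothing, because its law given $o$ is the same in both populations.

Let $\mathbb E_c$ denote the uniform average over $Q_a$. The functions $\chi_S$ are orthonormal for this average. For one agent and one menu, Bessel's inequality shows that the chi-square divergences, summed over $S$, equal
$$\eta h\int\frac{\sum_S\big(\mathbb E_c[\chi_S(c)f(o\mid c)]\big)^2}{\mathbb E_cf(o\mid c)}\,d\mu_a\le\eta h\int\frac{\mathbb E_cf(o\mid c)^2}{\mathbb E_cf(o\mid c)}\,d\mu_a\le2\eta h\,|\mu_a| .$$

In a one-shot design, the law of the menus depends on neither $a$ nor $S$, and the agents are independent given their menus. Sum over agents, and average over menus, $a$, and $S$. By (6) and $(k+1)h\le1$, some pair $(a,S)$ has total KL divergence at most
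$$\frac{2e^6\eta\,(k+1)h\,n}{\binom kr}\le\frac12 .$$
The risk is therefore at least $\eta h2^{-r}/8$. ∎

### C.4 Proof of Corollary 4.4

Increasing $A$ only weakens the proposed bound, so assume that $A$ is an integer. For large $r$, take
$$k=2^{A(A+2)}r,\qquad n=2^{A(A+2)r},\qquad\delta=2^{-2Ar}.$$
Then $n=(k/r)^r\le\binom kr$ and $\delta\le1/(36k)$. Theorem 4.3 gives risk at least $2^{-(A+1)r}/(Ck^2)$.

The proposed upper bound is $2^{-(A+2)r}$ times a polynomial in $r$. This is a contradiction as $r\to\infty$.

For the last claim take $A=2$. Then $k=256r$ and $n^{-1/2}=\delta=2^{-4r}$, while the risk is at least $2^{-3r}/(Ck^2)$. ∎
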